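# The multiobjective steepest descent direction cannot deliver Nesterov's worst-case rate, even for two convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies how fast a method can be when its search directions are built from the multiobjective steepest descent direction. We consider two convex objectives with $L$-Lipschitz gradients whose common level set lies within distance $D$ of the starting point. We prove that, in sufficiently high dimension, every deterministic or randomized method that evaluates the objectives and the steepest descent direction needs $\Omega((LD^2/\varepsilon)^{2/3})$ evaluations to bring the standard merit function below $\varepsilon$. The same bound holds for every method that stays in the span of the computed directions, however its coefficients are chosen. Hence adaptive stepsizes, momentum and conjugate directions cannot guarantee a dimension-free rate better than $k^{-3/2}$, whereas $k^{-2}$ is attainable from the Jacobian. For strongly convex objectives with condition number $\kappa$, we obtain the bound $\Omega(\kappa^{2/3})$ when the output must also be essentially no worse than the starting point. Both bounds persist if the oracle also returns the multipliers and the gradient of the first objective. For this extended oracle, we give a method, using known problem constants, that matches them up to logarithmic factors.

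**Keywords:** Multiobjective optimization; steepest descent direction; acceleration; lower complexity bounds; Pareto optimality.

## 1 Introduction

We are concerned with the unconstrained biobjective problem

$$\min_{x\in\mathbb{R}^n} F(x):=(F_1(x),F_2(x)), \tag{1}$$

with a starting point $x^0$, under the following assumptions.

**A1.** $F_1$ and $F_2$ are convex and $L$-smooth, that is, their gradients are $L$-Lipschitz continuous.

**A2.** $\|x-x^0\|\le D$ whenever $F(x)\le F(x^0)$.

The steepest descent direction $d_{SD}(x)$ of Fliege and Svaiter [5] plays the role of the negative gradient for (1). Many multiobjective algorithms are obtained by inserting it into a scalar scheme. Examples include nonlinear conjugate gradient methods [11], memory gradient methods [2] and AdaGrad-type methods [3, 7]. In particular, Gonçalves, Grapiglia and Melo [7] measure the complexity of their adaptive multiobjective gradient (AMG) method in evaluations of $d_{SD}$. For its conservative variant, they obtain the bound $\mathcal O(\varepsilon^{-2})$ for approximate Pareto criticality. Under A1–A2 and a small first stepsize, they obtain $\mathcal O(\varepsilon^{-1})$ for the merit function $u_0$ recalled in Section 2; see also [6]. They further propose a flexible variant in the hope of faster convergence. This raises the question of how much any method can achieve with a given number of evaluations of $d_{SD}$.

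For one objective, the answer is Nesterov's bound $\Theta(\varepsilon^{-1/2})$ [12, 13]. Tanabe, Fukuda and Yamashita [16] and Sonntag and Peitz [15] attained this bound for several objectives, but they replace $d_{SD}$ by the solution of a different subproblem involving the whole Jacobian. El Moudden and El Mouatasim [4] kept the steepest descent direction. Their rate $\mathcal O(k^{-2})$ assumes that the multipliers of the subproblem eventually stop changing, which essentially reduces (1) to a scalar problem; see the discussions in [15, 16]. The closest lower bounds that we know of are those of Sampaio [14]. They are lifted from scalar instances, and so they do not distinguish $d_{SD}$ from the Jacobian.

We show that the two kinds of information differ already for two objectives. More precisely:

(i) Under A1–A2 and in high dimension, reaching $u_0(x)\le\varepsilon$ requires $\Omega((LD^2/\varepsilon)^{2/3})$ evaluations of $d_{SD}$. This holds even with function values and randomization, and even if $\nabla F_1$ and the multipliers are supplied (Theorem 8).

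(ii) For strongly convex objectives and in high dimension, $\Omega(\kappa^{2/3})$ evaluations are needed to reduce $u_0$ by a fixed factor without appreciably increasing either objective (Theorem 9).

(iii) If $\nabla F_1$ and the multipliers are supplied, and $L$, $D$ and a bound on the initial gradients are known, then $(LD^2/\varepsilon)^{2/3}$ evaluations suffice up to logarithmic factors (Theorem 13).

Thus $2/3$ is the exact exponent for the extended oracle. We do not prove that it can be attained from $F$ and $d_{SD}$ alone.

The lower bounds rest on a feature with no scalar counterpart: $d_{SD}$ ignores the gradient of an inactive objective. In our example, $\nabla F_2$ is very informative after a long extrapolation, but $F_2$ is inactive at all such points. We combine this mechanism with two classical tools, namely a smoothed maximum of shifted coordinates [8, 12] and random orthonormal frames [1, 18]. The upper bound combines continuation in the weights, in the spirit of [9], with Nesterov's aggregated lower models [13].

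Section 2 fixes the notation and the classes of methods. Section 3 constructs the hard problem, and Section 4 derives the lower bounds. Section 5 presents the matching method. Section 6 contains final remarks.

## 2 Preliminaries

This section recalls the optimality measures, defines the methods under study, and records two elementary facts.

The steepest descent direction is

$$d_{SD}(x)=-\lambda_1(x)\nabla F_1(x)-\lambda_2(x)\nabla F_2(x),$$

where $\lambda(x)$ minimizes the norm of this vector over the unit simplex [5]. If the two gradients coincide, we take $\lambda(x)=(1,0)$. The merit function

$$u_0(x):=\sup_{\bar x\in\mathbb R^n}\ \min_{j=1,2}\ \{F_j(x)-F_j(\bar x)\}$$

is nonnegative and vanishes exactly at the weakly Pareto optimal points [17]. We call $x$ an *$\varepsilon$-solution* if

$$u_0(x)\le\varepsilon\qquad\text{and}\qquad F_j(x)\le F_j(x^0)+\varepsilon,\quad j=1,2.$$

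The *extended oracle* answers a query $x$ with

$$F(x),\qquad d_{SD}(x),\qquad \lambda(x),\qquad \nabla F_1(x). \tag{2}$$

These data determine $\nabla F_2(x)$ whenever $\lambda_2(x)>0$. We consider two classes of *$N$-step methods*. Both generate points $x^0,\dots,x^{N-1}$ and an output $x^N$.

- An *oracle method* chooses $x^k$ as a measurable function of a random seed and of the answers (2) at $x^0,\dots,x^{k-1}$. It may know $N$ and all the problem constants.
- A *span method* chooses $x^k\in x^0+\operatorname{span}\{d_{SD}(x^i):i<k\}$. Its coefficients may depend on $F$ in any way, for instance through exact line searches.

Both AMG variants, the methods of [2, 11], and Nesterov's scheme driven by $d_{SD}$ are span methods.

**Lemma 1** *The following statements hold:*

*(a) $\lambda_2(x)=0$ if and only if $\langle\nabla F_2(x)-\nabla F_1(x),\nabla F_1(x)\rangle\ge0$;*

*(b) under A1, $\min_j\{F_j(x)-F_j(\bar x)\}\le\|d_{SD}(x)\|\,\|x-\bar x\|$ for all $x,\bar x$.*

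*Proof* Statement (a) is the optimality condition at $t=0$ for minimizing $\|\nabla F_1+t(\nabla F_2-\nabla F_1)\|^2$ over $[0,1]$. For (b), average the inequalities $F_j(x)-F_j(\bar x)\le\langle\nabla F_j(x),x-\bar x\rangle$ with weights $\lambda_j(x)$. □

For $z=(z_0,\dots,z_K)$, consider the smoothed maximum

$$S(z):=\max\Big\{\langle p,z\rangle-\tfrac12\|p\|^2:\ p\ge0,\ \textstyle\sum_ip_i\le1\Big\}.$$

**Lemma 2** *The function $S$ is convex, $1$-smooth and nondecreasing in each variable. Moreover, with $Z:=\max_iz_i$ and $p:=\nabla S(z)$, we have:*

*(a) $S(z)\ge\max\{0,Z-1/2\}$, and $S(z)=0$ if $Z\le0$;*

*(b) $p_i>0$ implies $z_i>Z-1$, and $Z>1$ implies $\sum_ip_i=1$.*

*Proof* The gradient $p$ is the projection of $z$ onto the feasible set. Thus $p_i=(z_i-\tau)_+$ for some $\tau\ge0$ with $\tau(1-\sum_ip_i)=0$. Since $p_i\le1$ for all $i$, we have $\tau\ge Z-1$, which gives (b). The other statements follow directly from the definition. □

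## 3 A hard biobjective problem

In this section, we construct the problem and show that one oracle call uncovers only a bounded number of its hidden directions.

Given $N\ge1$, set

$$K:=6N+1,\qquad R:=100K^{3/2}\le2000N^{3/2}. \tag{3}$$

Let $n\ge K+2$, write $x=(s,\xi)\in\mathbb R\times\mathbb R^{n-1}$, and take $x^0=0$. Let $e,w_1,\dots,w_K\in\mathbb R^{n-1}$ be orthonormal. Let $\omega(t):=t^2/(2R)$ if $|t|\le R$, and $\omega(t):=|t|-R/2$ otherwise. Define

$$a_i:=\frac{e}{\sqrt K}-w_i,\qquad z_i(\xi):=\langle a_i,\xi\rangle-i\quad(1\le i\le K),\qquad z_0(\xi):=2\omega(\|\xi\|)-7R,$$

$$W(\xi):=S(z_0(\xi),\dots,z_K(\xi)),\qquad P(\xi):=-\langle e,\xi\rangle+\frac12\sum_{i=1}^K(z_i(\xi))_+^2+\frac{\|\xi\|^2}{2R}.$$

For $\sigma\in\{0,1/R\}$, the objectives are

$$F_1(x):=s+W(\xi)+\frac\sigma2\|x\|^2,\qquad F_2(x):=\omega(s)+W(\xi)+P(\xi)+\frac\sigma2\|x\|^2. \tag{4}$$

**Remark 1** (a) To decrease $F_2$, one must move along $e$, which activates the penalties $(z_i)_+^2$ one after another. The $i$-th penalty is relieved by moving along $w_i$.

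(b) After a long step along $e$, the gradient $\nabla P$ involves many new vectors $w_i$, whereas $\nabla W$ involves at most two.

(c) The piece $z_0$ controls points with very large $\|\xi\|$. It satisfies $z_0(\xi)\ge2\|\xi\|-8R$, with equality if $\|\xi\|\ge R$, and it is positive exactly when $\|\xi\|>4R$.

We first verify the assumptions.

**Lemma 3** *The functions in (4) are convex and $9$-smooth, and they are $\sigma$-strongly convex if $\sigma>0$. Moreover, $F(0)=0$, $\inf F_2\ge-R/2$, and A2 holds with $D=3R$.*

*Proof* Convexity follows from Lemma 2 and the convexity of each $z_i$. The Gram matrix of $a_1,\dots,a_K$ has entries $\delta_{ij}+1/K$, so its norm is $2$. Also, $\|\nabla z_0\|\le2$ and $\nabla z_0$ is $(2/R)$-Lipschitz. Hence the Jacobian of $(z_0,\dots,z_K)$ has norm at most $\sqrt6$, and $W$ is $(6+2/R)$-smooth. The function $\omega(s)+P(\xi)$ is $(2+1/R)$-smooth. Therefore both objectives are $(8+4/R)$-smooth.

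Clearly $F(0)=0$ and $F_2(x)\ge\omega(s)-\|\xi\|+\|\xi\|^2/(2R)\ge-R/2$. If $F_2(x)\le0$, the first of these inequalities gives $\|\xi\|\le2R$ and $\omega(s)\le R/2$. Hence $|s|\le R$ and $\|x\|\le3R$. □

The next result is the key property of (4). The second objective becomes inactive as soon as some $z_i$ exceeds an absolute constant.

**Lemma 4** *If $Z:=\max_{0\le i\le K}z_i(\xi)\ge5$, then $\lambda_2(x)=0$.*

*Proof* With $p:=\nabla S(z_0(\xi),\dots,z_K(\xi))$, we have

$$\langle\nabla F_2-\nabla F_1,\nabla F_1\rangle=(\omega'(s)-1)+\sigma\big[s(\omega'(s)-1)+\langle\nabla P,\xi\rangle\big]+\sum_{i=0}^Kp_i\langle\nabla P,\nabla z_i\rangle. \tag{5}$$

The first term is at least $-2$. Since $\nabla P=-e+\sum_{i\ge1}(z_i)_+a_i+\xi/R$ and $\langle a_i,\xi\rangle=z_i+i$,

$$\langle\nabla P,\xi\rangle\ge\|\xi\|^2/R-\|\xi\|\ge-R/4. \tag{6}$$

We also have $s(\omega'(s)-1)\ge-R/4$. Thus the second term in (5) is at least $-1/2$.

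By Lemma 2(b), $\sum_ip_i=1$, and $z_i>4$ whenever $p_i>0$. For such an index $i\ge1$, the relations $\langle a_i,a_j\rangle\ge\delta_{ij}$ and $\langle a_i,\xi\rangle>0$ give $\langle\nabla P,a_i\rangle\ge z_i-1\ge3$. If $p_0>0$, then $\|\xi\|>4R$ and $\nabla z_0=2\xi/\|\xi\|$, so (6) gives $\langle\nabla P,\nabla z_0\rangle\ge6$. Hence the last term in (5) is at least $3$, and Lemma 1(a) applies. □

For $0\le k<K$, we say that $x=(s,\xi)$ is *$k$-shallow* if

$$|\langle w_i,\xi\rangle|\le\frac{\|\xi\|}{40R}\qquad\text{for all } i>k.$$

**Lemma 5** *If $x$ is $k$-shallow and $k+6\le K$, then the $\xi$-components of $\nabla F_1(x)$ and $d_{SD}(x)$ belong to $\operatorname{span}\{e,\xi,w_1,\dots,w_{k+6}\}$.*

*Proof* Let $p$ and $Z$ be as above. Suppose first that $\|\xi\|>20R$. Then $z_0=2\|\xi\|-8R>\sqrt2\|\xi\|+1\ge z_i+1$ for all $i\ge1$. Hence $p_i=0$ for $i\ge1$, and $d_{SD}=-\nabla F_1$ by Lemma 4. The claim follows.

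Now suppose that $\|\xi\|\le20R$. Then $|\langle w_i,\xi\rangle|\le1/2$ for $i>k$, and so

$$z_i\le z_{k+1}+1-(i-k-1)\le Z-(i-k-2),\qquad i>k. \tag{7}$$

By Lemma 2(b), $p_i=0$ for $i\ge k+3$, which proves the claim for $\nabla F_1$. If $Z\ge5$, then $d_{SD}=-\nabla F_1$ by Lemma 4. If $Z<5$, then (7) gives $z_i<0$ for $i\ge k+7$. In that case $\nabla P$ also lies in the stated span, and the claim follows. □

## 4 Lower complexity bounds

In this section, we show that the output of an $N$-step method is $(K-1)$-shallow, and that such points are far from optimal.

**Lemma 6** *The following statements hold for (4):*

*(a) the output of every $N$-step span method is $(K-1)$-shallow;*

*(b) let $n\ge2+7N+10(N+1)K(40R)^2$, fix $e$, and let $(w_1,\dots,w_K)$ be a uniformly distributed orthonormal frame in $e^\perp$. Then the output of every $N$-step oracle method is $(K-1)$-shallow with probability at least $9/10$.*

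*Proof* (a) Lemma 5 and induction give $\xi^k\in\operatorname{span}\{e,w_1,\dots,w_{6k}\}$, and $6N=K-1$.

(b) We may condition on the random seed. Let $\Pi_V$ denote the orthogonal projection onto a subspace $V$, and define

$$V_0:=\operatorname{span}\{e\},\qquad V_k':=V_k+\operatorname{span}\{\xi^k\},\qquad V_{k+1}:=V_k'+\operatorname{span}\{w_1,\dots,w_{6k+6}\}.$$

Consider an auxiliary run in which the $\xi$-components of the two vectors returned at $x^k$ are projected onto $V_{k+1}$. Let $\mathcal I_k$ consist of $w_1,\dots,w_{6k}$ and all numbers $\langle w_i,\xi^l\rangle$ with $i\le K$ and $l<k$. By (4) and induction, $\mathcal I_k$ determines the first $k$ answers of this run, and hence $x^k$.

Write the frame as the image of a fixed frame under a Haar distributed orthogonal map $U$ of $e^\perp$. The data $\mathcal I_k$ come from adaptively chosen products with $U$ and $U^\top$. Conditionally on such products, $U$ remains Haar distributed between the unexplored orthogonal complements. Thus, given $\mathcal I_k$, the law of the frame is invariant under the orthogonal maps that fix $V_k$ pointwise.

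Let $q_k$ be a unit vector in $V_k'\cap V_k^\perp$, or $q_k=0$ if there is none. Since $\dim V_k\le1+7N$, the invariance gives $\mathbb E\langle w_i,q_k\rangle^2\le1/(n-2-7N)$. By Markov's inequality, with probability at least $9/10$,

$$\sum_{k=0}^N\sum_{i=1}^K\langle w_i,q_k\rangle^2\le(40R)^{-2}. \tag{8}$$

Assume (8). Let a subspace $V$ grow through $V_0,V_0',V_1,\dots$, one generator at a time. Let $M$ be the sum of $\|\Pi_Vw_i\|^2$ over the vectors $w_i$ not yet adjoined. Initially $M=0$, and adjoining $\xi^k$ increases $M$ by at most $\sum_i\langle w_i,q_k\rangle^2$.

Suppose that $M<1$ and that $w_j$ is adjoined. Put $\beta:=\|\Pi_Vw_j\|^2$. Since $w_i\perp w_j$, each remaining term increases by

$$\frac{\langle\Pi_Vw_i,\Pi_Vw_j\rangle^2}{1-\beta}\le\frac{\beta}{1-\beta}\|\Pi_Vw_i\|^2 .$$

So the new sum is at most $(M-\beta)/(1-\beta)\le M$.

Consequently, $M\le(40R)^{-2}$ throughout. Since $\xi^k\in V_k'$, each $x^k$ is $6k$-shallow. By Lemma 5, the projections then change no answer, and the auxiliary run coincides with the true one. □

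We next compare shallow points with $\xi^*:=\frac R2\big(e+K^{-1/2}\sum_iw_i\big)$. Note that $\|\xi^*\|^2=R^2/2$ and that all $z_i$ are negative on the segment $[0,\xi^*]$. Hence

$$W(t\xi^*)=0,\qquad P(t\xi^*)=\Big(\frac{t^2}{4}-\frac t2\Big)R,\qquad t\in[0,1]. \tag{9}$$

**Lemma 7** *If $x=(s,\xi)$ is $(K-1)$-shallow, then $P(\xi)\ge-R/50$.*

*Proof* If $\|\xi\|>20R$, then $P(\xi)\ge0$. Otherwise $|\langle w_K,\xi\rangle|\le1/2$, so $\langle e,\xi\rangle\le\sqrt K(z_K+K+1/2)$. Therefore

$$P(\xi)\ge\tfrac12(z_K)_+^2-\sqrt K\,z_K-\sqrt K\big(K+\tfrac12\big)\ge-2K^{3/2}=-R/50.\qquad\square$$

### 4.1 Convex case

We are now ready to establish the main result.

**Theorem 8** *Let $N\ge1$ and $L,D>0$. There exist $n=\mathcal O(N^5)$ and a probability distribution on problems (1) that satisfy A1–A2 and $F_2(x^0)-\inf F_2\le LD^2N^{-3/2}$, with the following property. The output of every $N$-step oracle method satisfies*

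$$u_0(x^N)\ge10^{-7}\frac{LD^2}{N^{3/2}}\qquad\text{and}\qquad\|d_{SD}(x^N)\|\ge10^{-7}\frac{LD}{N^{3/2}} \tag{10}$$

*with probability at least $9/10$. Moreover, there is a single such problem, with $n=6N+3$, on which (10) holds for every $N$-step span method.*

*Proof* Take $\sigma=0$ in (4). Let $x=(s,\xi)$ be $(K-1)$-shallow, and set $\bar x:=(s-R/10,\xi^*)$. Since $\omega$ is $1$-Lipschitz, (9) and Lemma 7 give

$$F_1(x)-F_1(\bar x)=W(\xi)+\frac R{10},\qquad F_2(x)-F_2(\bar x)\ge W(\xi)-\frac R{50}+\frac R4-\frac R{10}\ge W(\xi)+\frac R{10}.$$

Hence $u_0(x)\ge R/10$. Also, $\|x-\bar x\|\le\|\xi\|+R$, and $W(\xi)\ge(2\|\xi\|-9R)_+$ by Lemma 2(a). Thus Lemma 1(b) yields

$$\|d_{SD}(x)\|\ge\frac{(2\|\xi\|-9R)_++R/10}{\|\xi\|+R}\ge\frac1{60},$$

as one sees by treating $\|\xi\|\le5R$ and $\|\xi\|>5R$ separately.

Now replace $F$ by $x\mapsto(L/9)c^2F(x/c)$ with $c:=D/(3R)$. This preserves both classes of methods. By Lemma 3, the new problem satisfies A1–A2 and $F_2(x^0)-\inf F_2\le LD^2/(162R)$. The two bounds above become $LD^2/(810R)$ and $LD/(1620R)$. The theorem follows from Lemma 6 and (3). □

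**Remark 2** (a) By (10), reaching $u_0\le\varepsilon$ takes $\Omega((LD^2/\varepsilon)^{2/3})$ evaluations of $d_{SD}$. In contrast, $\mathcal O((LD^2/\varepsilon)^{1/2})$ evaluations of $F$ and its Jacobian suffice [16].

(b) Given $\Delta>0$, choose $D$ so that $\Delta=LD^2N^{-3/2}$. Then (10) shows that reaching $\|d_{SD}\|\le\varepsilon$ takes $\Omega((L\Delta)^{2/3}\varepsilon^{-4/3})$ evaluations on convex problems with $F_2(x^0)-\inf F_2\le\Delta$. With unrestricted access to $\nabla F_2$, $\mathcal O((L\Delta)^{1/2}\varepsilon^{-1})$ evaluations suffice [10].

(c) As in the scalar theory, the hard problem depends on $N$. The theorem excludes dimension-free worst-case bounds. It makes no claim about asymptotic rates on a fixed problem.

### 4.2 Strongly convex case

In Theorem 8, the objective $F_1$ is unbounded below, which A1–A2 allow. If $F_1$ is strongly convex, a method with access to (2) can find a Pareto optimal point simply by minimizing $F_1$, possibly at a large cost in $F_2$. We therefore ask for an $\varepsilon$-solution.

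**Theorem 9** *Let $N\ge1$, $L>0$ and $\kappa\ge18000N^{3/2}$. There exist $n=\mathcal O(N^5)$ and a probability distribution on problems (1) with $L$-smooth, $(L/\kappa)$-strongly convex objectives, with the following property. For $\varepsilon:=u_0(x^0)/50$, the output of every $N$-step oracle method fails to be an $\varepsilon$-solution with probability at least $9/10$. Moreover, every $N$-step span method fails on a single such problem with $n=6N+3$.*

*Proof* Take $\sigma=1/R$ in (4). Since $9R\le\kappa$, multiplying $F$ by $L/9$ gives the required class, so we may work with (4) itself. By Lemma 3, $u_0(0)\le R/2$, and hence $\varepsilon\le R/100$.

Let $x$ be $(K-1)$-shallow with $F_2(x)\le R/100$. Lemma 7 gives

$$-\frac R{50}+\omega(s)+\frac{s^2}{2R}\le F_2(x)\le\frac R{100}.$$

Thus $s^2\le0.03R^2$, so that $F_1(x)\ge s\ge-0.18R$ and $F_2(x)\ge-0.02R$. On the other hand, by (9), the point $\bar x:=(-0.3R,\xi^*/2)$ has $F_1(\bar x)=-0.1925R$ and $F_2(\bar x)=-0.035R$. Therefore $u_0(x)>R/100$. So no $(K-1)$-shallow point is an $\varepsilon$-solution, and Lemma 6 completes the proof. □

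## 5 A matching method for the extended oracle

In this section, we show that the exponent $2/3$ is attained with the oracle (2). We will see that $F_2$ is active wherever a suitable weighted sum has a small gradient. We therefore first develop a scalar method that uses only small gradients.

### 5.1 Tracking a minimizer with small gradients

Let $0<\mu\le1/512$, $\Phi>0$ and $\gamma:=\sqrt{\mu\Phi}$. Consider a family of functions $f_t=f_0+th$ under the following assumption.

**A3.** For $t\in[-1,2]$, $f_t$ is nonnegative, convex and $1$-smooth. For $t\in[0,1]$, a query $(t,y)$ either returns $\nabla f_t(y)$ or fails, and it can fail only if $\|\nabla f_t(y)\|>\gamma$.

---

**Algorithm 1:** Tracking method.

**(0)** Let $x$, $\mu$ and $\gamma$ be given. Set $v:=\mu^{-1/3}$, $\nu:=1/(500v^2)$, $t:=0$ and $b:=\nabla f_0(x)$.

**(1)** If $t<1$, set $\bar\alpha:=\min\{1/2,(1-t)/\nu\}$ and $t(\alpha):=t+\alpha\nu$. Otherwise, set $\bar\alpha:=1/2$ and $t(\alpha):=1$. Define
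$$r(\alpha):=\|\nabla f_{t(\alpha)}(x-\alpha vb)-b\|.$$
If $r(\bar\alpha)\le\gamma/2$, take $\alpha:=\bar\alpha$. Otherwise, find $\alpha\in[0,\bar\alpha]$ with $\gamma/4\le r(\alpha)\le\gamma/2$, by testing $\alpha=0$ and then bisecting. Treat a failed query as $r>\gamma/2$.

**(2)** Set $t^+:=t(\alpha)$, $y:=x-\alpha vb$ and $g:=\nabla f_{t^+}(y)$. If $t^+=1$ and $\|g\|\le\gamma/16$, stop and return $y$.

**(3)** Compute
$$a:=\frac{\alpha}{v+\alpha},\qquad b^+:=b+a(g-b),\qquad x^+:=y-(g-b^+).$$
Set $(x,b,t)\leftarrow(x^+,b^+,t^+)$ and go to Step (1).

---

For the analysis, we attach to each state an affine function $\ell$ with gradient $b$ and a lag $\delta\ge0$. Initially, $\ell$ is the linearization of $f_0$ at $x$ and $\delta=0$. They are updated by

$$\ell^+:=(1-a)\ell+a\big[f_{t^+}(y)+\langle g,\cdot-y\rangle\big],\qquad\delta^+:=(1-a)(\delta+t^+-t).$$

By convexity and induction, $\ell\le f_{t-\delta}$. Moreover, $f_t\pm h=f_{t\pm1}\ge0$ for $t\in[0,1]$. Hence

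$$f_t-\ell\ge\delta h,\qquad |h|\le f_t. \tag{11}$$

We use the two potentials

$$E:=f_t(x)+\frac{v^2}2\|b\|^2,\qquad \Omega:=E-\ell(x).$$

The first measures progress. The second will limit the number of iterations in which the step must be shortened.

**Lemma 10** *Under A3, every completed iteration of Algorithm 1 satisfies*

$$E^+\le(1+t^+-t)E+(2-\alpha v)\|b\|^2, \tag{12}$$

$$\Omega^+\le\Omega+(\delta^+-\delta)h(x)-r(\alpha)^2/4. \tag{13}$$

*Proof* Write $f:=f_{t^+}$ and $q:=g-b^+=(1-a)(g-b)$. Then $b^+=b+(\alpha/v)q$ and $g=b+(1+\alpha/v)q$. Convexity, smoothness and a direct expansion give, respectively,

$$\begin{aligned}
f(y)&\le f(x)-\alpha v\langle g,b\rangle,\\
f(x^+)&\le f(y)-\langle b^+,q\rangle-\tfrac12\|q\|^2,\\
\tfrac{v^2}2\|b^+\|^2&=\tfrac{v^2}2\|b\|^2+\alpha v\langle q,b\rangle+\tfrac{\alpha^2}2\|q\|^2.
\end{aligned}\tag{14}$$

Adding these relations and using $\alpha\le1/2$, we obtain

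$$E^+\le E+(t^+-t)h(x)-\alpha v\|b\|^2+\tfrac54\|q\|\|b\|-\tfrac38\|q\|^2.$$

The last two terms sum to at most $2\|b\|^2$, and $h(x)\le E$ by (11). This proves (12).

Next, the first two relations in (14) yield

$$\begin{aligned}
f(x^+)-\ell^+(x^+)&\le(1-a)(f(y)-\ell(y))-\tfrac12\|q\|^2\\
&\le(1-a)(f(x)-\ell(x))-\alpha v\langle q,b\rangle-\tfrac12\|q\|^2 .
\end{aligned}$$

By (11) and the definition of $\delta^+$,

$$(1-a)(f(x)-\ell(x))\le f_t(x)-\ell(x)+(\delta^+-\delta)h(x).$$

Adding the last relation in (14) gives $\Omega^+\le\Omega+(\delta^+-\delta)h(x)-\frac38\|q\|^2$. Since $v\ge8$, we have $\|q\|\ge\frac{16}{17}r(\alpha)$, and (13) follows. □

**Lemma 11** *Suppose that A3 holds, $f_0(x)\le2\Phi$ and $\|\nabla f_0(x)\|\le\gamma/8$. Then Algorithm 1 returns a point $y$ with $\|\nabla f_1(y)\|\le\gamma/16$ after at most $C\mu^{-2/3}\log(1/\mu)$ queries, where $C$ is an absolute constant.*

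*Proof* Note that $v^2\gamma^2=\Phi/v$. We prove by induction that every state satisfies

$$\|\nabla f_t(x)-b\|\le\frac\gamma2,\qquad E\le10\Phi,\qquad\frac{v^2}2\|b\|^2+\frac14\sum r^2\le\frac{v^2\gamma^2}8, \tag{15}$$

where the sum runs over the values $r(\alpha)$ accepted so far. This is clear initially. Assume it up to the current state. In particular, $\|b\|\le\gamma/2$, so a failed query does imply $r>\gamma/2$. Since $r(0)\le\gamma/2$ and $r$ is continuous, Step (1) is well defined.

The point $x^+$ is a unit gradient step from $y$ for the convex $1$-smooth function $f_{t^+}-\langle b^+,\cdot\rangle$. Such a step does not increase the gradient norm. Thus $\|\nabla f_{t^+}(x^+)-b^+\|\le\|g-b^+\|\le\gamma/2$.

An iteration with $\alpha\ne1/2$ either has $r(\alpha)\ge\gamma/4$ or is the one in which $t$ reaches $1$. By (15), there are at most $8v^2+2$ such iterations, including the current one. The last term of (12) is at most $\gamma^2/2$ in these iterations and is nonpositive in all others. Its positive contributions therefore total at most $5\Phi/v$. The initial value of $E$ is at most $2\Phi+\Phi/(128v)$, and the increments of $t$ sum to at most $1$. Hence $E^+\le3\exp(1)\Phi\le10\Phi$.

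Consequently, $|h(x)|\le10\Phi$ at all states, including the new one. While $t<1$ we have $\delta^+=(1-a)\delta+av\nu$, and afterwards $\delta^+=(1-a)\delta$. So $\delta$ stays in $[0,v\nu]$ and has total variation at most $2v\nu$. Summing (13), and using $\Omega\ge v^2\|b\|^2/2+\delta h(x)$ from (11), we get

$$\frac{v^2}2\|b^+\|^2+\frac14\sum r^2\le\frac{v^2\gamma^2}{128}+30v\nu\Phi=\Big(\frac1{128}+\frac3{50}\Big)v^2\gamma^2\le\frac{v^2\gamma^2}8 .$$

This completes the induction.

We now count iterations. At most $2/\nu+8v^2+2$ of them start with $t<1$. A later iteration that does not stop has either $r(\alpha)>\gamma/32$, or $\alpha=1/2$ and $\|b\|>\gamma/32$. By (15), the first case occurs at most $512v^2$ times. In the second case, (12) shows that $E$ decreases by at least $v\|b\|^2/4\ge\Phi/(4096v^2)$. Once $t=1$, we have $0\le E\le10\Phi$, and $E$ increases by at most $\Phi$ in total. So the second case also occurs $\mathcal O(v^2)$ times.

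It remains to bound the cost of the bisection. A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$. Applying this to $f_t$ and $f_{t+1}\le2f_t$ gives $\|\nabla h(x)\|=\mathcal O(\sqrt\Phi)=\mathcal O(v^{3/2}\gamma)$. Since $\nabla h$ is $2$-Lipschitz, $r$ is Lipschitz on $[0,\bar\alpha]$ with constant $\mathcal O(v\gamma)$. Each bisection thus takes $\mathcal O(\log v)$ queries. □

### 5.2 The biobjective method

Suppose that A1–A2 hold and that a bound $G\ge\max_j\|\nabla F_j(x^0)\|$ is known. Replacing $F$ by $x\mapsto(F(x^0+Dx)-F(x^0))/(2LD^2)$, and rescaling $\varepsilon$ and $G$ accordingly, we may assume that

$$x^0=0,\qquad F(0)=0,\qquad L=1/2,\qquad D=1.$$

Set

$$\mu:=\min\Big\{\frac\varepsilon3,\frac1{512}\Big\},\qquad\Gamma:=\frac{4(G+1)}\mu,\qquad\eta:=\frac{\mu^2}{1000\,\Gamma},\qquad\theta_0:=\frac\eta{2\Gamma}.$$

For $j=1,2$ and $\theta\in[0,1]$, define

$$\Psi_j:=F_j+\frac\mu2\|\cdot\|^2,\qquad f^\theta:=(1-\theta)(\Psi_1-\min\Psi_1)+\theta\Psi_2 .$$

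These functions are $1$-smooth and $\mu$-strongly convex. We call $x$ *$\theta$-accurate* if $\|\nabla f^\theta(x)\|\le\eta$.

The oracle (2) provides $\nabla f^\theta(y)$ unless $\lambda_2(y)=0$. The next lemma restricts where this can happen.

**Lemma 12** *If $\lambda_2(y)=0$, then $\|\nabla f^\theta(y)\|^2\ge2\mu f^\theta(y)$ for all $\theta\in[0,1]$.*

*Proof* Let $w:=\nabla\Psi_1(y)=\nabla F_1(y)+\mu y$. By strong convexity,

$$\langle\nabla\Psi_1(y),w\rangle\ge\tfrac12\|w\|^2+\mu(\Psi_1(y)-\min\Psi_1).$$

By Lemma 1(a) and $\langle\nabla F_2(y),y\rangle\ge F_2(y)$,

$$\langle\nabla\Psi_2(y),w\rangle\ge\|\nabla F_1(y)\|^2+\mu F_2(y)+\mu\langle y,w\rangle=\tfrac12\|\nabla F_1(y)\|^2+\tfrac12\|w\|^2+\mu\Psi_2(y).$$

Averaging the two inequalities gives

$$\mu f^\theta(y)\le\langle\nabla f^\theta(y),w\rangle-\tfrac12\|w\|^2\le\tfrac12\|\nabla f^\theta(y)\|^2.\qquad\square$$

The method starts near the minimizer of $\Psi_1$ and increases the weight $\theta$ until $F_2$ is acceptable.

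---

**Algorithm 2:** Weight continuation method.

**(0)** Apply Nesterov's method to $\Psi_1$ to find $\hat x$ with $\|\nabla\Psi_1(\hat x)\|\le\eta/2$. If $\Psi_2(\hat x)\le3\mu$, stop and return $\hat x$. Otherwise, set $x:=\hat x$, $\theta:=\theta_0$ and $\bar\theta:=1$.

**(1)** Set
$$\rho:=\min\{\theta,(\bar\theta-\theta)/4\},\qquad\Phi:=(1-\theta)(\Psi_1(x)-\Psi_1(\hat x))+\theta\Psi_2(x),\qquad\gamma:=\sqrt{\mu\Phi}.$$

**(2)** Run Algorithm 1 from $x$ with $f_t:=f^{\theta+t\rho}$. Then restart it from its own output, with the constant family $f_t\equiv f^{\theta+\rho}$ and with $\gamma$ halved at each restart, until a $(\theta+\rho)$-accurate point $x'$ is returned. Abandon this step if a run cannot be carried out or exceeds the query bound of Lemma 11.

**(3)** If Step (2) was abandoned or $\Psi_2(x')<\mu$, set $\bar\theta\leftarrow\theta+2\rho$. Otherwise, if $\Psi_2(x')\le3\mu$, stop and return $x'$. In the remaining case, set $(x,\theta)\leftarrow(x',\theta+\rho)$. Go to Step (1).

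---

We state its complexity in the original scaling.

**Theorem 13** *Suppose that A1–A2 hold and that $L$, $D$ and $G\ge\max_j\|\nabla F_j(x^0)\|$ are known. For $0<\varepsilon\le LD^2$, Algorithm 2 returns an $\varepsilon$-solution after*

$$\mathcal O\left(\Big(\frac{LD^2}\varepsilon\Big)^{2/3}\log^3\frac{2LD^2+GD}{\varepsilon}\right)$$

*calls to the extended oracle (2).*

*Proof* We work in the normalized setting. Let $x(\theta)$ minimize $f^\theta$, and put $\varphi(\theta):=f^\theta(x(\theta))$ and $\beta(\theta):=\Psi_2(x(\theta))$.

All accurate points lie in the ball of radius $(G+1)/\mu$ about the origin. On this ball, $\|\nabla\Psi_1\|+\|\nabla\Psi_2\|\le\Gamma$. By strong convexity, $\beta$ is therefore $(\Gamma^2/\mu)$-Lipschitz, and every $\theta$-accurate point $x$ satisfies

$$|\Psi_2(x)-\beta(\theta)|\le\frac{\Gamma\eta}\mu\le\frac\mu2,\qquad f^\theta(x)-\varphi(\theta)\le\frac{\eta^2}{2\mu}. \tag{16}$$

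Comparing the minimizers for two weights shows that $\beta$ is nonincreasing. Also, $\beta(1)\le0$.

Step (0) takes $\mathcal O(\mu^{-1/2}\log\Gamma)$ calls [13], and $\hat x$ is both $0$-accurate and $\theta_0$-accurate. If the method does not stop there, (16) shows that $\beta(\theta^*)=2\mu$ for some $\theta^*\in(\theta_0,1)$. For $0\le\theta_1\le\theta_2\le\theta^*$, evaluating $f^{\theta_1}$ at $x(\theta_2)$ gives

$$\frac{\varphi(\theta_2)}{1-\theta_2}\ge\frac{\varphi(\theta_1)}{1-\theta_1}+2\mu\Big(\frac{\theta_2}{1-\theta_2}-\frac{\theta_1}{1-\theta_1}\Big). \tag{17}$$

In particular, since $\varphi(0)=0$, we have $\varphi(\theta)\ge2\mu\theta$ on $[0,\theta^*]$.

At every visit to Step (1), the point $x$ is $\theta$-accurate and $\Psi_2(x)>3\mu$. Hence $\beta(\theta)>5\mu/2$, and so

$$\theta^*-\theta\ge\frac{\mu^2}{2\Gamma^2},\qquad\varphi(\theta)\ge2\mu\theta_0=\frac{1000\eta^2}\mu. \tag{18}$$

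Together with (16), applied to $x$ and $\hat x$, this shows that $f^\theta(x)$ and $\Phi$ both lie within $\varphi(\theta)/1000$ of $\varphi(\theta)$. Thus $f^\theta(x)\le2\Phi$ and $\eta\le\gamma/8$.

We claim that Step (2) is not abandoned if $\theta+2\rho\le\theta^*$. In that case, $f^{\theta+t\rho}\ge0$ for $t\in[-1,2]$. For $t\in[0,1]$, (17) and $\rho\le(1-\theta)/4$ give $\varphi(\theta+t\rho)\ge\frac34\varphi(\theta)$. By Lemma 12, a query $(t,y)$ can then fail only if

$$\|\nabla f^{\theta+t\rho}(y)\|^2\ge\tfrac32\mu\varphi(\theta)>\gamma^2 .$$

So A3 holds, and Lemma 11 applies to the first run. Its output $y$ satisfies $\|\nabla f^{\theta+\rho}(y)\|\le(\gamma/2)/8$. By strong convexity, $f^{\theta+\rho}(y)-\varphi(\theta+\rho)\le2(\Phi/4)$. Since Algorithm 1 uses only gradients, Lemma 11 applies to the restart with the function $f^{\theta+\rho}-\varphi(\theta+\rho)$ and the parameters $(\Phi/4,\gamma/2)$. The claim follows by induction over the restarts.

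If $\Psi_2(x')<\mu$, then $\theta^*<\theta+\rho$ by (16). Together with the claim, this shows that $\bar\theta\ge\theta^*$ throughout. Each pass through Step (3) that does not stop either doubles $\theta$ or multiplies $\bar\theta-\theta$ by at most $3/4$. By (18), there are $\mathcal O(\log\Gamma)$ passes.

Since $\varphi(\theta)\le f^\theta(0)\le G^2/(2\mu)$, we have $\gamma\le G$. Each pass therefore contains $\mathcal O(\log\Gamma)$ runs of Algorithm 1. The total number of calls is $\mathcal O(\mu^{-2/3}\log^3\Gamma)$, which is the stated bound.

Finally, let $x$ be the output. It is $\theta$-accurate for some $\theta<1$, and $F_2(x)\le\Psi_2(x)\le3\mu$. If $x=\hat x$, then $F_1(x)\le\Psi_1(x)\le\eta^2/(2\mu)\le\mu$. Otherwise, $\Psi_2(x)\ge\mu$, and (16) gives

$$(1-\theta)\Psi_1(x)+\theta\Psi_2(x)\le\frac{\eta^2}{2\mu}\le\mu\theta_0\le\theta\Psi_2(x),$$

so that $F_1(x)\le\Psi_1(x)\le0$.

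Suppose that $\min_j\{F_j(x)-F_j(\bar x)\}>3\mu$ for some $\bar x$. Then $F(\bar x)\le0$, and $\|\bar x\|\le1$ by A2. Hence

$$3\mu<f^\theta(x)-f^\theta(\bar x)+\frac\mu2\le\frac{\eta^2}{2\mu}+\frac\mu2\le\mu,$$

a contradiction. Thus $u_0(x)\le3\mu\le\varepsilon$, and $x$ is an $\varepsilon$-solution. □

**Remark 3** Theorem 13 also matches Theorem 9. Let the objectives be $(L/\kappa)$-strongly convex. By duality, $u_0(x^0)$ is the optimality gap at $x^0$ of some convex combination of $F_1$ and $F_2$. Hence A2 holds with $D^2=8\kappa u_0(x^0)/L$, and $LD^2/\varepsilon=400\kappa$ for $\varepsilon=u_0(x^0)/50$. The bound of Theorem 13 is then $\kappa^{2/3}$ up to logarithmic factors.

## 6 Conclusion

Merging two gradients into the steepest descent direction discards information that Nesterov's rate requires. For smooth convex biobjective problems with a bounded level set, no method based on this direction and on function values has a dimension-free rate better than $k^{-3/2}$. When the multipliers and the gradient of one objective are also available, this rate is optimal up to logarithmic factors. We have not determined whether it can be attained from function values and steepest descent directions alone.
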